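# Partial Order Reduction for Asynchronous Agents: A Short Proof for Reactive Opponents and a Repair for Proactive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Jamroga, Penczek, and Sidoruk (2021) state that partial order reduction preserves strategic abilities in asynchronous multi-agent systems with silent transitions. Their theorem concerns memoryless imperfect information strategies, and ATL\* without "next" and without nested strategic modalities. It makes two claims, one for reactive and one for proactive opponents. We give a short, direct proof of the first claim, under the usual convention that the reduction keeps some event whenever one is enabled. The proof does not invoke the correctness of partial order reduction for LTL. The second claim is false as stated, and we refute it on a model with five states. The same short proof establishes it under one additional condition on the reduction. For safety goals, that condition is not needed.

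## 1 Introduction

**Strategic ability and partial order reduction.** The logic ATL\* (Alur, Henzinger, and Kupferman 2002) describes what coalitions of agents can enforce. For asynchronous agents, its models grow quickly, because they contain every interleaving of local events. *Partial order reduction* (POR) explores only some of the events at each state. Jamroga et al. (2020) showed that the reduction designed for LTL also preserves a fragment of ATL\* under imperfect information.

Jamroga, Penczek, and Sidoruk (2021), henceforth JPS, added silent $\epsilon$-transitions to account for agents whose choices block the system. Their main result (Theorem A.11 of the extended version) says that POR remains correct (1) against *reactive* opponents, who proceed whenever they can, and (2) against *proactive* opponents, who may miscoordinate forever.

**Contribution.** First, we prove claim (1) from two short lemmas. We fix a strategy and rearrange one of its outcome paths, silent steps included, without ever leaving the outcome. The only imported result is that LTL without "next" cannot detect stuttering.

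Secondly, we show that claim (2) is false, so we cannot prove that half of the theorem as printed. The same two lemmas prove it once an extra condition, **C4**, is imposed on the reduction.

Thirdly, we give a local test that guarantees **C4**, and show that claim (2) holds without **C4** for safety goals.

**Earlier proofs.** The only previous argument for the theorem that we know is that of JPS. It removes the silent transitions, appeals to a strengthened form of the ample set theorem (Clarke, Grumberg, and Peled 1999, Theorem 12), and then restores the silent transitions and the strategies in separate steps.

Our basic operation, moving an event to the front of a path, is classical (Valmari 1992; Peled 1993; 1994). Brunner and Lammich (2018) formalize the ample set argument, and Neele, Valmari, and Willemse (2021) give full proofs for stubborn sets. The latter also show that preserving the visible events need not preserve the state labels, which is why our invariant records labels. What we add is the observation that the operation can be performed inside the outcome of a strategy, because the moved event never has to cross an $\epsilon$.

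## 2 Models of Multi-agent Systems

We use the most general systems of JPS, those with explicit control.

**Definition 2.1 (AMAS).** An *asynchronous multi-agent system* $S$ has a finite set of agents $\mathrm{Agt}$. Each agent $i$ has:

- a finite set $L_i$ of local states, with an initial state $\iota_i$, and a finite set of events $Evt_i$;
- for each $l\in L_i$, a nonempty repertoire $R_i(l)$ of *choices*, which are nonempty subsets of $Evt_i$;
- a partial transition function $T_i$, where $T_i(l,\alpha)\in L_i$ is defined iff $\alpha\in\bigcup R_i(l)$;
- a valuation $V_i$ of its local propositions.

The *owners* of an event $\alpha$ are the agents $i$ with $\alpha\in Evt_i$. We call these events *real*, as opposed to the silent event $\epsilon$.

**Definition 2.2 (Model).** A real event $\alpha$ is *enabled* at a tuple $g=(g^i)_{i\in\mathrm{Agt}}$ of local states if $T_i(g^i,\alpha)$ is defined for all its owners. Executing it moves each owner according to $T_i$ and leaves the other agents in place. The model $IIS(S)$ consists of the tuples reachable from $\iota=(\iota_i)_i$, with the valuation $V(g)=\bigcup_i V_i(g^i)$. We write $en(g)$ for the set of real events enabled at $g$.

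A *profile* at $g$ picks a choice $X_i\in R_i(g^i)$ for every agent. It *enables* $\alpha$ if $\alpha\in X_i$ for every owner $i$ of $\alpha$. A profile that enables no real event is *blocking*, and a state with such a profile is *blockable*.

**Definition 2.3 (Undeadlocked models).** The model $M=IIS(S^\epsilon)$ is $IIS(S)$ with an $\epsilon$-loop at every state. The model $M^\epsilon=IIS^\epsilon(S)$ is $IIS(S)$ with an $\epsilon$-loop at every blockable state.

JPS generate the loops of $M$ by an auxiliary one-state agent, which we omit from the notation. Transitions are deterministic, so we identify a *path* from $g$ with its infinite sequence of events. The state reached from $g$ by a finite sequence $x$ is denoted by $g\cdot x$.

**Example 2.4 (Meeting).** Agents 1 and 2 must agree on room $a$ or room $b$, while agent 3 prepares a talk ($c$). Then all three discuss it ($d$). Formally:

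- agents 1 and 2 each have the transitions $0\xrightarrow{a}1$, $\;0\xrightarrow{b}1$, $\;1\xrightarrow{d}1$;
- agent 3 has $0\xrightarrow{c}1$, $\;1\xrightarrow{d}2$, $\;2\xrightarrow{d}2$, and proposition $\mathsf{met}$ holds only in its state 2.

All agents start in 0, and all choices are singletons. The model $M^\epsilon$ is:

```
            a, b
    000 ----------> 110
     |               |
   c |               | c
     v      a, b     v       d
    001 ----------> 111 ----------> 112  {met}
  (ε-loop)                        (d-loop)
```

At $001$, the profile $(\{a\},\{b\},\{d\})$ is blocking. No other state is blockable: every profile enables $c$ at $000$ and $110$, and $d$ at $111$ and $112$.

## 3 Reasoning About Abilities

A *strategy* $\sigma$ of a coalition $B$ assigns a choice $\sigma_i(l)\in R_i(l)$ to each $i\in B$ and $l\in L_i$.

**Definition 3.1 (Outcome).** Strategy $\sigma$ *allows* a real event $\alpha$ at $g$ if $\alpha\in en(g)$ and $\alpha\in\sigma_i(g^i)$ for every owner $i\in B$. For the silent event, there are two semantics.

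- *Reactive*, on $M$: $\sigma$ allows $\epsilon$ at $g$ iff it allows no real event there.
- *Proactive*, on $M^\epsilon$: $\sigma$ allows $\epsilon$ at $g$ iff $g$ is blockable.

A *$\sigma$-path* is a path on which every event is allowed at the state where it is executed. The *outcome* of $\sigma$ is the set of $\sigma$-paths from $\iota$.

Definition 4.3 of JPS can also be read as allowing $\epsilon$ only when the choices of $\sigma$ extend to a blocking profile. All our statements and proofs hold for that reading of the proactive semantics too.

Real events are *local*. Whether $\sigma$ allows one, and what it does, depends only on the local states of its owners, and it changes no other local state.

Formulas of **sATL\*** are Boolean combinations of propositions and formulas $\langle\!\langle B\rangle\!\rangle\gamma$, where $\gamma$ is an LTL formula without "next". Formula $\langle\!\langle B\rangle\!\rangle\gamma$ holds at $\iota$ iff some strategy of $B$ has a nonempty outcome whose paths all satisfy $\gamma$. As in JPS, $\models^{\mathrm{React}}_{ir}$ denotes the reactive semantics and $\models_{ir}$ the proactive one.

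Two infinite sequences of valuations are *stuttering equivalent* if they can be cut into finite nonempty blocks so that, for every $k$, the $k$-th blocks of both repeat one and the same valuation.

**Fact 3.2** (Lamport 1983; Clarke, Grumberg, and Peled 1999, Chapter 10). *Stuttering equivalent sequences satisfy the same LTL formulas without "next".*

## 4 The Reduction and Where It Fails

### 4.1 Reduced Models

Fix $A\subseteq\mathrm{Agt}$ and a set of propositions $PV$. The *label* of $g$ is $\lambda(g)=V(g)\cap PV$. An event is *invisible* if it has no owner in $A$ and never changes the label, and *visible* otherwise. Two real events are *dependent* if they share an owner or are both visible. The event $\epsilon$ is invisible, and independent of all real events.

**Definition 4.1 (Reduced model).** A *reduced model* of $M$ or $M^\epsilon$ is generated from $\iota$ by following, at each state $g$ reached, a set of events $E(g)\subseteq en(g)$, and the $\epsilon$-loop if there is one. The events in $E(g)\cup\{\epsilon\}$ are *kept* at $g$. State $g$ is *full* if $E(g)=en(g)$. The conditions on the reduction are as follows, for each state $g$ reached.

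- **C0.** If $en(g)\neq\emptyset$, then $E(g)\neq\emptyset$.
- **C1.** On a path from $g$ in the unreduced model, every prefix without events of $E(g)$ consists of events independent of all those in $E(g)$.
- **C2.** If $g$ is not full, then all events in $E(g)$ are invisible.
- **C3.** Every cycle of real events in the reduced model contains a full state.

Conditions **C1–C3** are those of JPS. Condition **C0** is the standard nonemptiness requirement on ample sets, which JPS leave implicit. It cannot be dropped, since $E(\iota)=\emptyset$ satisfies **C1–C3** and reduces every model to one state. It will not matter whether the sets $E(g)$ are found by depth-first search or otherwise.

By **C0** and **C2**, for every strategy $\sigma$ of a coalition $B\subseteq A$:

> (∗) If $g$ is not full, then $E(g)$ is a nonempty set of invisible events, all allowed by $\sigma$ at $g$.

In particular, $\sigma$ allows a real event at $g$ iff it allows a kept real event. Reactiveness therefore means the same before and after the reduction. In both semantics, the outcome of $\sigma$ in the reduced model consists of the $\sigma$-paths from $\iota$ that use only kept events.

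### 4.2 A Counterexample for Proactive Opponents

**Proposition 4.2.** *Conditions **C0–C3** do not suffice to preserve sATL\* in the proactive semantics. Hence, item 2 of Theorem A.11 in JPS is false.*

*Proof.* Take Example 2.4 with $A=\{3\}$ and $PV=\{\mathsf{met}\}$. Let $E(000)=\{a,b\}$, and let all other states reached be full. Events $a$ and $b$ are invisible, so **C0** and **C2** hold. The only other event dependent on them is $d$, which cannot occur before one of them, so **C1** holds. The only cycle is the loop at the full state $112$, so **C3** holds.

Agent 3 has exactly one strategy. In $M^\epsilon$, its outcome contains the path $c\,\epsilon^\omega$, on which $\mathsf{met}$ never holds. The reduced model omits $001$, and its only paths from $000$ are $a\,c\,d^\omega$ and $b\,c\,d^\omega$. Thus $\langle\!\langle 3\rangle\!\rangle\mathrm{F}\,\mathsf{met}$ is false in $M^\epsilon$ and true in the reduced model. ∎

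### 4.3 Solution: Protecting the Silent Transitions

In the example, executing $a$ at $001$ disables $\epsilon$, although the two events are declared independent. The remedy is to ask of $\epsilon$ what **C1** asks of dependent events.

- **C4.** Every nonempty sequence of real events that leads, in the unreduced model, from $g$ to a blockable state contains an event of $E(g)$.

This is the counterpart, for blockable states, of the property by which stubborn sets preserve deadlocks (cf. the proof of Theorem 3.3 in Neele, Valmari, and Willemse 2021).

## 5 A Short Proof of Correctness

**Theorem 5.1.** *Let $M'$ and $M^{\epsilon\prime}$ be reduced models of $M$ and $M^\epsilon$ satisfying **C0–C3**. Let $\varphi$ be an sATL\* formula over $PV$ whose coalitions are subsets of $A$. Then:*

1. *$M,\iota\models^{\mathrm{React}}_{ir}\varphi$ iff $M',\iota\models^{\mathrm{React}}_{ir}\varphi$;*
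2. *if $M^{\epsilon\prime}$ also satisfies **C4**, then $M^\epsilon,\iota\models_{ir}\varphi$ iff $M^{\epsilon\prime},\iota\models_{ir}\varphi$.*

We prove both items at once. Fix one of the two settings, and a strategy $\sigma$ of a coalition $B\subseteq A$.

The *observation* of a path is the sequence, finite or infinite, of the labels of the states entered by its visible events. We write $w-\alpha$ for $w$ with the first occurrence of $\alpha$ deleted. If there is no occurrence, then $w-\alpha=w$.

**Lemma 5.2 (Exchange).** *Let $g$ be a state of the reduced model, and $w$ a $\sigma$-path from $g$ whose first event is not kept at $g$. Then, for some $\alpha\in E(g)$, the sequence $\alpha\,(w-\alpha)$ is a $\sigma$-path from $g$ with the same observation as $w$.*

*Proof.* State $g$ is not full, so (∗) applies. Let $u$ be the longest prefix of $w$ without events of $E(g)\cup\{\epsilon\}$. It is nonempty, and may be all of $w$. By **C1**, no event of $u$ shares an owner with an event of $E(g)$. Hence all events of $E(g)$ remain allowed along $u$.

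If $u=w$, take any $\alpha\in E(g)$. Otherwise, $\epsilon$ is not allowed at $g\cdot u$: in the reactive setting because the events of $E(g)$ are allowed there, and in the proactive setting by **C4**. So $w=u\,\alpha\,v$ with $\alpha\in E(g)$.

In both cases, $\alpha$ and $u$ involve disjoint sets of agents. By locality, $\sigma$ allows the sequence $\alpha u$ from $g$, and $g\cdot\alpha x=g\cdot x\alpha$ for every finite prefix $x$ of $u$. As $\alpha$ is invisible,
$$\lambda(g\cdot\alpha x)=\lambda(g\cdot x\alpha)=\lambda(g\cdot x).$$
Thus each event of $u$ enters a state with the same label as before, and $\alpha$ adds nothing to the observation. The suffix $v$, if present, starts from the same state $g\cdot\alpha u=g\cdot u\alpha$ as before. ∎

**Lemma 5.3 (Representatives).** *For every $\sigma$-path $w$ from $\iota$, the reduced model contains a $\sigma$-path $w'$ from $\iota$ with the same observation.*

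*Proof.* We maintain a $\sigma$-path $p\,r$ from $\iota$ that has the observation of $w$, and whose finite prefix $p$ lies in the reduced model. Initially, $p$ is empty and $r=w$. If the first event of $r$ is kept at $\iota\cdot p$, move it to the end of $p$, and call this step *direct*. Otherwise, apply Lemma 5.2 to $r$ and replace $(p,r)$ by $(p\alpha,\;r-\alpha)$. The prefixes $p$ grow to a $\sigma$-path $w'$ of the reduced model, whose observation is a prefix of that of $w$.

A step that is not direct executes a real event from a state that is not full. The model is finite, so by **C3** infinitely many steps are direct. No step adds events to $r$, and each direct step removes its first event. Hence every event occurrence of $w$ is eventually moved to $p$. So $w'$ has at least as many visible events as $w$, and the two observations are equal. ∎

*Proof of Theorem 5.1.* Two paths from $\iota$ with the same observation have stuttering equivalent label sequences. To see this, cut both at their visible events. If there are finitely many of those, cut the two remaining tails, which carry the same constant label, into single states.

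The reduced outcome of $\sigma$ is contained in the unreduced one. By Lemma 5.3, it contains a stuttering equivalent of every path of the unreduced one. So one outcome is nonempty iff the other is. By Fact 3.2, $\gamma$ holds on all paths of one iff it holds on all paths of the other. Both models have the same strategies, so they agree on $\langle\!\langle B\rangle\!\rangle\gamma$. They also agree on the propositions at $\iota$, and hence on all Boolean combinations. ∎

**Discussion.** The proof treats deadlocking and non-deadlocking paths alike, and the two semantics differ in one sentence of Lemma 5.2. It uses no $\epsilon$-free auxiliary model, no trace theory, and no lemma that recovers outcomes from projections of paths. Lemmas 5.2 and 5.3 also replace the appeal to the ample set theorem.

Staying inside the outcome matters for correctness too. To represent a path ending in $\epsilon^\omega$, JPS cut a reduced path as soon as it has shown the required visible events, and append $\epsilon^\omega$. However, $\epsilon$ need not be allowed at the cut. They rely here on their Lemma A.3, by which membership in a reactive outcome depends only on the coalition's events. That lemma fails in the presence of $\epsilon$: for agent 3 in Example 2.4, the path $a\,c\,d^\omega$ of $M$ is reactive, while $\epsilon\,a\,c\,d^\omega$ is not. The proof above thus also closes a gap in the argument for item 1.

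## 6 When the Extra Condition Need Not Be Checked

Call $\gamma$ a *safety goal* if every label sequence that violates it has a *bad prefix*, that is, a finite prefix all of whose infinite extensions violate $\gamma$.

**Proposition 6.1.** *Let $M^{\epsilon\prime}$ satisfy **C0–C3**, and let $\varphi$ be as in Theorem 5.1. Then $M^\epsilon$ and $M^{\epsilon\prime}$ agree on $\varphi$ at $\iota$ under $\models_{ir}$ in each of the following cases:*

*(a) at every state $g$ of $M^{\epsilon\prime}$ that is not full, every profile enables an event of $E(g)$;*

*(b) in every subformula $\langle\!\langle B\rangle\!\rangle\gamma$ of $\varphi$, the formula $\gamma$ is a safety goal.*

*Proof.* In both $M$ and $M^\epsilon$, every state has a successor, so every executable finite sequence extends to a path.

(a) We verify **C4**. Let $u$ be a nonempty sequence of real events, executable from $g$, that avoids $E(g)$. Then $g$ is not full. By **C1**, the owners of the events of $E(g)$ have the same local states at $g\cdot u$ as at $g$. Every profile at $g\cdot u$ therefore agrees on these agents with a profile at $g$, and so enables an event of $E(g)$. Thus $g\cdot u$ is not blockable, and item 2 of Theorem 5.1 applies.

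(b) Conditions **C0–C3** do not depend on where the $\epsilon$-loops are, so the same sets $E(g)$ define a reduced model $M'$ of $M$ that satisfies them. By item 1 of Theorem 5.1, it suffices to show that a strategy $\sigma$ of $B$ enforces $\gamma$ in the reactive semantics iff it does so in the proactive one. The following argument applies both before and after the reduction.

A finite sequence of real events allowed by $\sigma$ extends to a reactive $\sigma$-path: execute allowed real events as long as there are any, and then $\epsilon$ forever. In the reduced model, this is possible by (∗). Moreover, every reactive $\sigma$-path is a proactive one, because where $\sigma$ allows no real event, any profile extending its choices is blocking. So both outcomes are nonempty, and a reactive violation of $\gamma$ is a proactive violation.

Conversely, take a bad prefix of a proactive $\sigma$-path that violates $\gamma$. Erase its $\epsilon$-steps, and extend the result to a reactive $\sigma$-path. Up to finitely many repeated labels, this path begins with the bad prefix. By Fact 3.2, it violates $\gamma$. ∎

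**Discussion.** Case (a) can be tested at $g$ alone. It covers the familiar heuristic where $E(g)=\bigcup R_i(g^i)$ for an agent $i$ that is the sole owner of all these events.

One may also drop reactiveness on $M$ rather than on $M^\epsilon$, so that $\epsilon$ is allowed everywhere. Then **C0–C3** suffice for all the formulas of Theorem 5.1. In Lemma 5.2, take $u$ to be the longest prefix without events of $E(g)$. Its $\epsilon$-steps move no agent and remain allowed after $\alpha$, so the rest of the proof is unchanged.

## 7 Conclusions

Against reactive opponents, the standard conditions **C0–C3** preserve sATL\* with memoryless imperfect information strategies. The proof consists of one exchange of events inside the outcome of a strategy, iterated with the help of the cycle condition.

Against proactive opponents, the same conditions can remove the only state at which the opponents are able to block the system, and so turn a losing strategy into a winning one. The reduction remains correct for safety goals, and **C4** makes it correct for all of sATL\*.
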